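# Two Points Are Necessary and Sufficient: Kalman-Filtered Private Optimization at the Cost of One Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) optimizers add noise to every gradient, and many methods try to filter this noise out afterwards. DiSK (Zhang et al., 2025) also acts before the noise is added: it evaluates each sample at two points and privatizes a combination of the two gradients. We ask whether this second evaluation achieves something that no later filtering can, and whether a third would achieve more.

We answer both questions for smooth, strongly convex empirical risk minimization with condition number $L/\mu$. With the exact Kalman gain and a suitable noise schedule, DiSK stops at a point whose gradient is nearly Gaussian. Its variance is $1+o(1)$ times that of **one** gradient release using the entire privacy budget, even though the whole trajectory is published. No private algorithm has a better constant, and the required sample size is optimal up to a logarithm. In contrast, in high dimension, **every** algorithm that privatizes one-point clipped gradients has variance $\Omega(\sqrt{L/\mu})$ times larger in some direction. On the same instances, its excess risk is larger by the same factor. This holds for any filter, any adaptive choice of clipping and noise, and any number of steps.

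## 1 Introduction

DPSGD (Bassily et al., 2014; Abadi et al., 2016) divides its privacy budget among many gradients, so each one is noisy. Momentum, iterate averaging and low-pass filters (Zhang et al., 2024) recover some accuracy by post-processing these releases.

DiSK (Zhang et al., 2025) pays for an extra gradient evaluation per sample, so that the prediction step of a Kalman filter happens inside the clipping operation. Its authors prove a constant-factor improvement in a non-convex upper bound. Their experiments suggest that combining gradients before clipping is what matters. This raises a question:

> *Could a good enough filter on ordinary privatized gradients replace the second evaluation? If not, would further evaluations help?*

For convex problems, there are two reasons to expect the second evaluation to be dispensable. DPSGD already attains the worst-case optimal excess risk up to logarithms. Also, on quadratic losses, DiSK's combination of two gradients is exactly one gradient at an extrapolated point. We show that this expectation is wrong by a polynomial factor.

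### 1.1 Contributions

Let $s_\star^2$ be the noise variance needed to release one gradient with the whole privacy budget.

- **Algorithm design:** We keep DiSK's update and let its gain follow the Kalman recursion. The gradient at the output then has second moment $(1+o(1))s_\star^2$ in every direction (Theorem 1).
- **Separation:** Every one-point algorithm loses a factor $\Omega(\min\{\sqrt{L/\mu},d^{1/7}\})$ (Theorem 2). This is our main result. It places no limit on computation or on the number of queries.
- **Optimality:** No private algorithm improves the constant $1$, so further evaluations cannot help. Well below the sample size we require, no constant is attainable (Theorem 3).

## 2 Preliminaries

### 2.1 Problem definition & notations

Given a dataset $\mathcal D$ of $N\ge2$ samples, we minimize
$$F(x)=\frac1N\sum_{\xi\in\mathcal D}f(x;\xi)+\frac\mu2\|x\|^2,\qquad x\in\mathbb R^d .$$
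The minimizer is $x^\star$ and the minimum is $F^\star$. We measure a random output $\hat x$ by
$$\mathcal V(\hat x)=\sup_{\|u\|=1}\mathbb E\langle u,\nabla F(\hat x)\rangle^2 .$$
This controls all quadratic norms at once, since $\mathbb E[\nabla F(\hat x)^\top W\nabla F(\hat x)]\le\mathcal V(\hat x)\operatorname{tr}W$ for every $W\succeq0$. We write $\operatorname{clip}(a,C)=a\min\{1,C/\|a\|\}$.

### 2.2 Differentially private optimization

Two datasets are neighbors if one is obtained from the other by replacing a sample with a null sample, whose loss is zero. An algorithm is $\rho$-zCDP if its outputs on neighbors have Rényi divergence at most $a\rho$ at every order $a>1$. We use four facts from Bun and Steinke (2016):

- Adding $\mathcal N(0,\sigma^2I)$ to an average of $N$ vectors clipped at $C$ costs $C^2/(2N^2\sigma^2)$.
- Costs add under adaptive composition.
- On datasets $K$ neighbor steps apart, the outputs have KL divergence at most $K^2\rho$.
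- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

When gradients have norm at most $G$, a single release therefore uses noise level
$$s_\star=G/n,\qquad\text{where } n:=N\sqrt{2\rho}.$$

**Definition 1 (One-point algorithm).** A one-point algorithm with budget $\rho$ runs for at most $T$ rounds, where $T$ is any integer. In round $t$ it uses past answers and its own randomness to choose a point $x_t$, a nonempty batch $\mathcal B_t$, and $C_t,\sigma_t>0$. It receives
$$\frac1{|\mathcal B_t|}\sum_{\xi\in\mathcal B_t}\operatorname{clip}(\nabla f(x_t;\xi),C_t)+\mathcal N(0,\sigma_t^2I).$$
It must always satisfy $\sum_tC_t^2/(2N^2\sigma_t^2)\le\rho$. Its output is any function of the answers and its randomness.

A minibatch is charged only the full-batch price, which credits the algorithm with ideal amplification by subsampling. The class contains DPSGD, DP-Adam, accelerated methods, and every filter applied to their privatized gradients.

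### 2.3 DiSK

Let $d_{t-1}=x_t-x_{t-1}$. With gain $\kappa$ and parameter $\gamma$, DiSK clips the per-sample vectors
$$\frac{1-\kappa}{\kappa\gamma}\nabla f(x_t+\gamma d_{t-1};\xi)+\Big(1-\frac{1-\kappa}{\kappa\gamma}\Big)\nabla f(x_t;\xi).\tag{1}$$
It averages them and adds noise $w_t$ to obtain $g_t$. The base optimizer then receives $\tilde g_t=(1-\kappa)\tilde g_{t-1}+\kappa g_t$.

If $f$ is quadratic, (1) equals $\nabla f(x_t+\frac{1-\kappa}{\kappa}d_{t-1};\xi)$. This is the gradient transport identity of Arnold et al. (2019). Any separation must therefore use non-quadratic losses.

### 2.4 Related works

**Private gradient differences:** At $\gamma=-1$, DiSK uses the STORM estimator (Cutkosky and Orabona, 2019). Tran and Cutkosky (2022), Arora et al. (2023) and Murata and Suzuki (2023) exploit the low sensitivity of gradient differences in non-convex problems. Our upper bound uses their idea.

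**Small private gradients:** The convex result of Arora et al. (2023) controls the Euclidean norm, which corresponds to $\mathcal V=\tilde O(d)s_\star^2$. The Gibbs mechanism of Gopi et al. (2022) gives $\mathcal V\le(1+L/\mu)s_\star^2$ after an integration by parts. These are the best published bounds we know for general losses.

**Objective perturbation:** This mechanism makes the output gradient Gaussian (Chaudhuri et al., 2011; Kifer et al., 2012) and is the closest precedent for Theorem 1. Its dimension-free analyses by Redberg et al. (2023) and Watkins and Arora (2026) assume generalized linear models and protect only the final point. Theorem 1 needs neither restriction.

**Oracle lower bounds:** Arjevani et al. (2023) separate gradient oracles for non-convex problems. For convex stationarity, Foster et al. (2019) prove a logarithmic gap between oracle and sample complexity. Menart and Nikolov (2025) bound the number of calls to private oracles, whereas our bound allows arbitrarily many calls.

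Our instance starts from the chain quadratic of Nesterov (2004), with hidden directions and thresholds as in Woodworth and Srebro (2016). Bounding overlap and information by each other follows Simchowitz et al. (2018). Theorem 3 uses fingerprinting (Bun et al., 2014; Steinke and Ullman, 2017) and packing (Bun and Steinke, 2016).

## 3 Algorithm design

### 3.1 Exact gradient dynamic and Kalman gain

Take $\gamma=-1$ and full batches, and suppose clipping is inactive. The filter error $e_t=\tilde g_t-\frac1N\sum_\xi\nabla f(x_t;\xi)$ then satisfies
$$e_t=(1-\kappa_t)e_{t-1}+\kappa_tw_t.\tag{2}$$
There is no Taylor remainder, so $e_t$ is exactly Gaussian for any loss. If $e_{t-1}$ and $w_t$ have covariances $p_{t-1}I$ and $\sigma_t^2I$, the Kalman gain and the new variance satisfy
$$\kappa_t=\frac{p_{t-1}}{p_{t-1}+\sigma_t^2},\qquad \frac1{p_t}=\frac1{p_{t-1}}+\frac1{\sigma_t^2}.\tag{3}$$
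Precisions add, just as privacy costs do. A constant gain forgets old observations, while (3) retains all the precision that was paid for.

### 3.2 Noise schedule

The iterates must also keep up with the changing error. We therefore let $p_t$ approach its limit geometrically, at the contraction rate of gradient descent. Define
$$D=d+5\ln n,\qquad \theta=\frac{23L}{\mu}\cdot\frac{\sqrt{D\ln n}}{n},\qquad s=\frac{s_\star}{1-\theta},$$
$$\eta=\frac1{L+2\mu},\qquad\lambda=\eta\mu,\qquad\tau_t=G^2(1-\lambda)^t,\qquad p_t=s^2+\tau_t.$$
Set $\kappa_0=1$, $\sigma_0^2=p_0$ and $C_0=G$. For $t\ge1$, set
$$\kappa_t=1-\frac{p_t}{p_{t-1}},\qquad\sigma_t^2=\frac{p_t}{\kappa_t},\qquad C_t=G+9L\eta\,\frac{1-\kappa_t}{\kappa_t}\sqrt{D\tau_{t-1}}.$$
These choices satisfy (3).

> **Algorithm 1: DiSK with the exact Kalman gain**
>
> Initialize $x_{-1}=x_0=\tilde g_{-1}=0$ and $T=\lceil6\ln(n)/\lambda\rceil$. For $t=0,\dots,T-1$:
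>
> 1. Draw $w_t\sim\mathcal N(0,\sigma_t^2I)$ and compute
> $$g_t=\frac1N\sum_{\xi}\operatorname{clip}\Big(\nabla f(x_t;\xi)+\tfrac{1-\kappa_t}{\kappa_t}\big(\nabla f(x_t;\xi)-\nabla f(x_{t-1};\xi)\big),C_t\Big)+w_t.$$
> 2. Filter: $\tilde g_t=(1-\kappa_t)\tilde g_{t-1}+\kappa_tg_t$.
> 3. Update: $x_{t+1}=x_t-\eta(\tilde g_t+\mu x_t)$.
>
> Output $\hat x=\operatorname{clip}(x_T,2G/\mu)$.

### 3.3 Additional discussion

**Memory and computation cost:** Each step costs the same as a full-batch DiSK step. The data enter only through noisy sums.

**Connection to correlated noise:** Full-batch matrix mechanisms, such as DP-FTRL (Kairouz et al., 2021), are also one-point algorithms. Suppose the noise has a fixed covariance $\Sigma\succ0$ across time. Worst-case sensitivity accounting charges
$$\rho\ge\frac{C^2}{2N^2}\max_{\varepsilon\in\{\pm1\}^T}\varepsilon^\top\Sigma^{-1}\varepsilon.$$
By the $\pi/2$ theorem of Nesterov (1998), some diagonal $\Lambda\succeq\Sigma^{-1}$ has trace at most $\pi/2$ times this maximum. The mechanism can be simulated using independent noise of covariance $\Lambda^{-1}$, plus noise of covariance $\Sigma-\Lambda^{-1}$ that the algorithm adds itself. The simulation has budget at most $\pi\rho/2$.

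## 4 Theoretical analysis

We make the following assumptions for every sample $\xi$.

**A1 (Smoothness).** $\nabla f(\cdot;\xi)$ is $L$-Lipschitz, where $L\ge\mu$.

**A2 (Convexity).** $f(\cdot;\xi)$ is convex.

**A3 (Bounded gradient).** $\|\nabla f(x;\xi)\|\le G$ for all $x$.

A1 and A3 also appear in the analysis of DiSK. We assume nothing about the rank or continuity of the Hessian. All proofs are in Appendix A.

### 4.1 Convergence analysis

**Theorem 1.** Assume A1–A3, $n\ge3$ and $\theta\le1/2$. The entire transcript of Algorithm 1 is $\rho$-zCDP. There is a vector $e\sim\mathcal N(0,p_TI)$ such that $\|\nabla F(\hat x)+e\|\le s_\star/n$ with probability at least $1-n^{-4}$. Moreover,
$$\max\{p_T,\mathcal V(\hat x)\}\le(1+3\theta)^2s_\star^2.$$

**Corollary 1.** Under the same conditions, $\mathbb E\|\nabla F(\hat x)\|_\infty=O(s_\star\sqrt{\ln 2d})$. Suppose also that, for some $H\succ0$, the function $F(x)-\frac12x^\top Hx$ is convex within distance $10\sqrt D\,s_\star/\mu$ of $x^\star$. Then
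$$\mathbb EF(\hat x)-F^\star\le\frac{(1+3\theta)^2}2\,s_\star^2\operatorname{tr}H^{-1}+\frac{5s_\star^2}{\mu n^2}.$$

The algorithm does not need to know $H$. The usual worst-case bound has $d/\mu$ in place of $\operatorname{tr}H^{-1}$.

### 4.2 Lower bound for one-point algorithms

**Theorem 2.** Let $m\ge300$ be a multiple of $75$ such that
$$2m^2\le L/\mu,\qquad144m^7\le d,\qquad md\le n^2.$$
There exist $\Delta>0$ and a family of datasets satisfying A1–A3 with the following properties, where $c=10^{-8}$.

(i) On every dataset in the family, every random point $\hat x$ satisfies
$$\mathbb E\min\{F(\hat x)-F^\star,\Delta\}\le\frac{\Delta}{cm}\cdot\frac{\mathcal V(\hat x)}{s_\star^2}.$$

(ii) For every one-point algorithm with budget $\rho$, some dataset in the family has
$$\Pr[F(\hat x)-F^\star\ge\Delta]\ge\frac12\qquad\text{and}\qquad\mathcal V(\hat x)\ge\frac c2\,m\,s_\star^2.$$

**Size of the gap:** Under the conditions of Theorem 1, the third constraint on $m$ follows from the first. For large $L/\mu$ and $d$, we may thus take $m\asymp\min\{\sqrt{L/\mu},d^{1/7}\}$. By (i) and Markov's inequality, Algorithm 1 has excess risk $O(\Delta/m)$ with probability $0.9$ throughout the family. To match its worst-case $\mathcal V$, a one-point algorithm needs budget $\Omega(m\rho)$. The gap persists as $N\to\infty$.

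**Why one point fails:** The hard loss is the square root of a modified chain quadratic in $m$ hidden directions. The square root caps the gradient, so extrapolating farther does not amplify the signal. A query reveals information about a direction only in proportion to its squared overlap with that direction and its neighbors. Information therefore travels along the chain at bounded speed *per unit of privacy budget*. DiSK escapes this limit because it multiplies a gradient difference by $(1-\kappa_t)/\kappa_t$ before adding noise.

### 4.3 Privacy-utility trade-off

**Theorem 3.** Let $M=\sqrt{d/(2\rho)}$ and $\omega=L\sqrt d/(\mu n)$. For every $\rho$-zCDP algorithm, each bound below holds on some dataset satisfying A1–A3.

(a) For any integer $1\le K\le N$,
$$\sqrt{\mathcal V(\hat x)}\ge s_\star\big(1-2(M/K)^{2/3}-\sqrt K/M\big).$$

(b) If $M\ge1$, $\ln\omega\ge100$ and $N\ge M\sqrt{\ln\omega}$, then $\mathcal V(\hat x)\ge s_\star^2\ln(\omega)/50$.

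Take $K=\min\{N,\lceil M^{3/2}\rceil\}$ in (a), and note that $N/M\ge23/\theta$. As $\theta\to0$ and $d/\rho\to\infty$, the minimax value of $\mathcal V$ is therefore $(1+o(1))s_\star^2$, and Algorithm 1 attains it. Since $\theta=O(\omega\ln n)$, part (b) shows that the sample-size condition of Theorem 1 is necessary up to a logarithm.

**Limitations:** Theorem 1 concerns full batches and convex losses. Definition 1 excludes per-sample memory and preconditioning before clipping. The constants and the exponent $1/7$ are not optimized, so the separation is asymptotic. We do not know whether $\sqrt{L/\mu}$ is the exact price of using one point.

## References

- Abadi et al. (2016). Deep learning with differential privacy. *CCS*.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Programming*.
- Arnold, Manzagol, Babanezhad, Mitliagkas, Le Roux (2019). Reducing the variance in online optimization by transporting past gradients. *NeurIPS*.
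- Arora, Bassily, González, Guzmán, Menart, Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*.
- Bassily, Smith, Thakurta (2014). Private empirical risk minimization. *FOCS*.
- Bun, Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Chaudhuri, Monteleoni, Sarwate (2011). Differentially private empirical risk minimization. *JMLR*.
- Cutkosky, Orabona (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- Foster, Sekhari, Shamir, Srebro, Sridharan, Woodworth (2019). The complexity of making the gradient small in stochastic convex optimization. *COLT*.
- Gopi, Lee, Liu (2022). Private convex optimization via exponential mechanism. *COLT*.
- Kairouz et al. (2021). Practical and private (deep) learning without sampling or shuffling. *ICML*.
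- Kifer, Smith, Thakurta (2012). Private convex empirical risk minimization and high-dimensional regression. *COLT*.
- Menart, Nikolov (2025). On the gradient complexity of private optimization with private oracles. Preprint.
- Murata, Suzuki (2023). DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. *ICML*.
- Nesterov (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*
- Nesterov (2004). *Introductory Lectures on Convex Optimization*.
- Redberg, Koskela, Wang (2023). Improving the privacy and practicality of objective perturbation for differentially private linear learners. *NeurIPS*.
- Simchowitz, El Alaoui, Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- Steinke, Ullman (2017). Tight lower bounds for differentially private selection. *FOCS*.
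- Tran, Cutkosky (2022). Momentum aggregation for private non-convex ERM. *NeurIPS*.
- Watkins, Arora (2026). Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716.
- Woodworth, Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Zhang, Bu, Hong, Razaviyayn (2024). DOPPLER: Differentially private optimizers with low-pass filter for privacy noise reduction. *NeurIPS*.
- Zhang, Bu, Balle, Hong, Razaviyayn, Mirrokni (2025). DiSK: Differentially private optimizer with simplified Kalman filter for noise reduction. *ICLR*; arXiv:2410.03883.

## A Proofs for Section 4

We use two inequalities. The first is the Donsker–Varadhan inequality,
$$\mathbb E_PW\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^W.\tag{4}$$

For the second, write $\|X\|_{(\nu)}=(\mathbb E\|X\|^\nu)^{1/\nu}$ with $\nu\ge2$. If $Z\sim\mathcal N(0,\tau I_d)$ is independent of $X$, then
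$$\|X+Z\|_{(\nu)}^2\le\|X\|_{(\nu)}^2+(d+\nu-2)\tau.\tag{5}$$
Indeed, let $\phi(\tau)=\mathbb E\|X+Z\|^\nu$. The heat equation and Hölder's inequality give $\phi'\le\frac\nu2(d+\nu-2)\phi^{1-2/\nu}$, which integrates to (5).

### A.1 Proof of Theorem 1 and Corollary 1

The schedule gives $\lambda\le1/2$ and $\kappa_t=\lambda\tau_{t-1}/p_{t-1}$ for $t\ge1$. Hence
$$\kappa_t^2p_{t-1}\le\lambda^2\tau_{t-1},\qquad\kappa_t^2\sigma_t^2=(1-\kappa_t)\lambda\tau_{t-1}.\tag{6}$$
The condition $\theta\le1/2$ implies $n\ge46\sqrt D$ and $n\ge100(L/\mu)\ln n$. In particular, $s\le G$ and $T+2\le n$.

**Privacy.** By (3), $\sum_{t<T}\sigma_t^{-2}=1/p_{T-1}\le s^{-2}$. By (6), $(C_t-G)^2/\sigma_t^2\le81(L/\mu)^2\lambda D$ for $t\ge1$. Minkowski's inequality and $(T-1)\lambda\le6\ln n$ give
$$\Big(\sum_{t<T}\frac{C_t^2}{\sigma_t^2}\Big)^{1/2}\le\frac Gs+\frac{9L}\mu\sqrt{6D\ln n}\le(1-\theta)n+\theta n=n.$$
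The total cost is at most $n^2/(2N^2)=\rho$.

**The unclipped process.** Run the recursion through index $T$ with the same noise and no clipping. By (2) and (3), $e_t\sim\mathcal N(0,p_tI)$. Put $a_t=\nabla F(x_t)+e_t$, so that $x_{t+1}=x_t-\eta a_t$ and
$$a_t=\big[a_{t-1}+\nabla F(x_t)-\nabla F(x_{t-1})\big]-\kappa_te_{t-1}+\kappa_tw_t.$$
The map $x\mapsto x-\eta\nabla F(x)$ is $(1-\lambda)$-Lipschitz. Applied to $x_t$ and $x_{t-1}$, this bounds the norm of the bracket by $(1-\lambda)\|a_{t-1}\|$.

Take $\nu=2+5\ln n$, so that $d+\nu-2=D$. We claim that $\|a_t\|_{(\nu)}^2\le9D\tau_t$. For $t=0$, (5) gives the bound $G^2+Dp_0\le3DG^2$. For $t\ge1$,
$$\begin{aligned}\|a_t\|_{(\nu)}^2&\overset{(a)}\le\Big((1-\lambda)\|a_{t-1}\|_{(\nu)}+\lambda\sqrt{D\tau_{t-1}}\Big)^2+\lambda D\tau_{t-1}\\&\overset{(b)}\le(9-11\lambda+4\lambda^2)D\tau_{t-1}\overset{(c)}\le9D\tau_t,\end{aligned}$$
where $(a)$ uses (5) and (6), $(b)$ uses the induction hypothesis, and $(c)$ uses $\lambda\le1/2$.

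**Clipping is inactive.** Let $\mathcal E$ be the event that $\|a_t\|\le9\sqrt{D\tau_t}$ for all $t\le T$ and $\|e_T\|\le3\sqrt{Dp_T}$. Markov's inequality gives $\Pr[\mathcal E^c]\le(T+2)3^{-\nu}\le n^{-4}$.

By A1 and A3, each per-sample vector at step $t\ge1$ has norm at most $G+\frac{1-\kappa_t}{\kappa_t}L\eta\|a_{t-1}\|$. On $\mathcal E$ this is at most $C_t$, so the clipped and unclipped processes coincide by induction.

Since $\tau_T\le G^2n^{-6}$, we have $\sqrt{p_T}\le s+s_\star/n\le3s_\star$. On $\mathcal E$,
$$\|\nabla F(x_T)+e_T\|\le s_\star/n,\qquad\|\nabla F(x_T)\|\le10\sqrt D\,s_\star\le G.\tag{7}$$
Hence $\mu\|x_T\|\le2G$ and $\hat x=x_T$ on $\mathcal E$.

**Second moment.** The final clipping ensures that $\|\nabla F(\hat x)\|\le3G$ always. Therefore
$$\sqrt{\mathcal V(\hat x)}\le\sqrt{p_T}+\frac{s_\star}n+\frac{3G}{n^2}\le s_\star\Big(\frac1{1-\theta}+\frac5n\Big)\le(1+3\theta)s_\star.$$
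This proves Theorem 1 with $e=e_T$.

**The corollary.** The same decomposition gives $\mathbb E\|\nabla F(\hat x)\|_\infty\le\sqrt{2p_T\ln 2d}+4s_\star/n$. On $\mathcal E$, (7) and strong convexity place $\hat x$ in the stated ball, so
$$F(\hat x)-F^\star\le\tfrac12\nabla F(\hat x)^\top H^{-1}\nabla F(\hat x).$$
Off $\mathcal E$, the excess risk is at most $9G^2/(2\mu)$. Taking expectations completes the proof. ∎

### A.2 The hard function

Write $m=75k$ and $\delta=1/(3m^3)$. Let $V=(v_1,\dots,v_m)$ have orthonormal columns in $\mathbb R^d$. For $x\in\mathbb R^d$ and $1\le j\le m$, put
$$y_0=\sqrt m,\qquad y_j=\langle v_j,x\rangle,\qquad z=x-VV^\top x,\qquad r=\sqrt{y_0^2+\|x\|^2},$$
$$u_j=\tfrac12(y_{j-1}+y_j),\qquad b_j=(u_j-\delta r)_+,\qquad b_{m+1}=0.$$
For $S\subseteq[m]$, define
$$Q_S=\tfrac12y_0^2+\|x\|^2+\frac{r^2}{m^2}-\sum_{j\in S}b_j^2,\qquad h_S=\sqrt{1+Q_S}.$$
Let $h=h_{[m]}$ and $h^{(j)}=h_{[m]\setminus\{j,j+1\}}$. **The function $h^{(j)}$ does not depend on $v_j$.**

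Expanding the squares gives
$$Q^\circ:=\tfrac12y_0^2+\|x\|^2-\sum_{j=1}^mu_j^2=\|z\|^2+\tfrac12y_m^2+\tfrac14\sum_{j=1}^m(y_{j-1}-y_j)^2.\tag{8}$$
In particular, $Q_S\ge Q^\circ\ge\|z\|^2$ and $\sum_ju_j^2\le r^2$.

**Lemma 1 (Regularity).** Each $h_S$ is convex, $\sqrt2$-Lipschitz and $2$-smooth.

*Proof.* Temporarily treat $y_0$ as a variable, so that $r$ is the norm of $(y_0,x)$. Define
$$\psi(u,r)=(1+\delta)u^2+(\delta+\delta^2)r^2-(u-\delta r)_+^2.$$
This $C^1$ function is a convex quadratic on $\{u\le\delta r\}$ and equals $\delta(u+r)^2$ on $\{u\ge\delta r\}$. It is therefore convex. It is also nondecreasing in $r\ge0$, so $\psi(u_j,r)$ is convex in $(y_0,x)$. Now write
$$Q_S=Q^\circ+\sum_{j\notin S}u_j^2+\sum_{j\in S}\psi(u_j,r)+\Big[\big(3m\delta-|S|(\delta+\delta^2)\big)r^2-\delta\sum_{j\in S}u_j^2\Big].$$
The bracket is a nonnegative quadratic form, so $Q_S$ is convex.

With one more real variable $w$, the function $w^2+Q_S$ is convex, nonnegative and positively homogeneous of degree two. Its square root is the gauge of a convex set, hence sublinear. This square root is at most $\sqrt2\|(w,y_0,x)\|$, so it is $\sqrt2$-Lipschitz. Restricting to $w=1$ and $y_0=\sqrt m$ proves the first two claims.

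On this slice, $\nabla Q_S$ is locally Lipschitz, $\nabla^2r\preceq I/r$, and $\sum_jb_j\le\sqrt m\,r$. Thus, almost everywhere,
$$\nabla^2Q_S\preceq(2+2m^{-2}+2\delta\sqrt m)I\preceq4I,\qquad0\preceq\nabla^2h_S\preceq\frac{\nabla^2Q_S}{2h_S}\preceq2I.\qquad∎$$

For $1\le j\le m$, define the overlap of $x$ with $v_j$ and its thresholded version:
$$c_j=\frac{|y_j|}{\sqrt{y_j^2+\|z\|^2}},\qquad\bar c_j=c_j\mathbf 1\{c_j>\delta\}.$$
We use the conventions $0/0=0$, $\bar c_0=1$ and $\bar c_{m+1}=0$.

**Lemma 2 (Local signal).** For all $x$ and $1\le j\le m$,
$$\|\nabla h-\nabla h^{(j)}\|^2\le24(\bar c_{j-1}^2+\bar c_j^2+\bar c_{j+1}^2).$$

*Proof.* Differentiating $(h^{(j)})^2=h^2+b_j^2+b_{j+1}^2$ gives
$$h^{(j)}(\nabla h^{(j)}-\nabla h)=-(h^{(j)}-h)\nabla h+\sum_{i\in\{j,j+1\}\cap[m]}b_i\nabla(u_i-\delta r).$$
We have $0\le h^{(j)}-h\le b_j+b_{j+1}$ and $\|\nabla(u_i-\delta r)\|\le1$. Therefore
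$$\|\nabla h^{(j)}-\nabla h\|\le(1+\sqrt2)\,\frac{b_j+b_{j+1}}{h^{(j)}}.$$

Since $4(1+\sqrt2)^2<24$, it suffices to show that $b_i/h^{(j)}\le\max\{\bar c_{i-1},\bar c_i\}$ for $i\in\{j,j+1\}$. This is immediate if $b_i=0$ or $i=1$. Otherwise, choose $l\in\{i-1,i\}$ with $y_l\ge u_i=b_i+\delta r$. Then $c_l\ge y_l/r>\delta$, and
$$\frac{b_i}{h^{(j)}}\le\frac{b_i}{\sqrt{b_i^2+\|z\|^2}}\le c_l=\bar c_l.\qquad∎$$

Let $\bar F(x)=h(x)+\|x\|^2/(2m^2)$ and $\Gamma(x)=\bar F(x)-\min\bar F$.

**Lemma 3 (Suboptimality).** For every $x$, with $g=\nabla\bar F(x)$:

(a) If $c_k^2\le1/2$, then $\Gamma\ge1$.

(b) $\min\{\Gamma,1\}\le6\big(m^2\|V^\top g\|^2+\|g\|^2\big)$.

*Proof.* Consider the point with $z=0$ and $y_j=\sqrt m(1-j/m)$. There $Q^\circ=1/4$ and $r^2\le m^2$. All $u_j$ are nonnegative, so
$$\sum_j(u_j^2-b_j^2)\le2\delta r\sum_ju_j\le2\delta\sqrt m\,r^2\le1.$$
Thus $\min\bar F\le\sqrt{13/4}+1/2<3$.

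(a) The hypothesis gives $y_k^2\le\|z\|^2$. By (8) and Cauchy–Schwarz,
$$Q_{[m]}\ge y_k^2+\frac{(\sqrt m-y_k)^2}{4k}\ge\frac m{4k+1}\ge15.$$
Hence $\bar F\ge h\ge4$.

(b) The claim is trivial if $\|g\|^2>1/4$, so assume otherwise. Direct differentiation gives $(I-VV^\top)g=\chi z$ for a scalar $\chi\ge1/h$. Hence the minimizer has $z=0$, and at $x$ we have $\|z\|\le h\|g\|\le(3+\Gamma)\|g\|$.

By strong convexity, $x$ is within distance $m\sqrt{2\Gamma}$ of the minimizer. Convexity then gives
$$\Gamma\le m\sqrt{2\Gamma}\,\|V^\top g\|+(3+\Gamma)\|g\|^2\le2m^2\|V^\top g\|^2+3\|g\|^2+\Gamma/2.$$
Rearranging proves the claim. ∎

### A.3 Proof of Theorem 2

**The datasets.** Set
$$\alpha^2=10^{-5}kd\,s_\star^2,\qquad R=\frac\alpha{\mu m^2},\qquad\Delta=\alpha R.$$
Fix unit vectors $\zeta_1,\dots,\zeta_N$ that sum to zero. For each $V$, let sample $i$ have loss
$$f_i(x)=\alpha R\,h(x/R)+\tfrac G2\langle\zeta_i,x\rangle.$$
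The condition $md\le n^2$ gives $\sqrt2\alpha\le G/4$. By Lemma 1, these losses are convex and $2\mu m^2$-smooth, and their gradient norms lie in $[G/4,3G/4]$. So A1–A3 hold. The same statements hold with $h^{(j)}$ in place of $h$. Finally, $F(x)=\Delta\bar F(x/R)$ and $\nabla F(x)=\alpha\nabla\bar F(x/R)$.

**Part (i).** By Lemma 3(b) and $m^3\le d$,
$$\mathbb E\min\{\Gamma(\hat x/R),1\}\le\frac{6(m^3+d)\,\mathcal V(\hat x)}{\alpha^2}\le\frac{9\cdot10^7}{m}\cdot\frac{\mathcal V(\hat x)}{s_\star^2}.$$

We prove part (ii) in four steps.

**Step 1: equal costs.** Replace a round of cost $\rho_t$ by $\lceil\rho_tT/\rho\rceil$ identical queries, each of cost $\rho/T$. Averaging their answers and adding independent noise reproduces the original answer in distribution. After padding, we may assume there are exactly $2T$ rounds, each with $C_t^2/\sigma_t^2=n^2/T$.

**Step 2: information bounds overlap.** Draw $V$ uniformly at random. Let $P_t$ be the joint law of $V$, the algorithm's random seed and the first $t$ answers. Let $P_t^{(j)}$ be the same law when the losses use $h^{(j)}$ in place of $h$. Define
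$$I_j(t)=\mathrm{KL}(P_t\|P_t^{(j)}),\qquad J_j(t)=\frac{16}d\big(I_j(t)+2e^{-m}\big)\qquad(1\le j\le m),$$
and set $J_0=1$ and $J_{m+1}=0$.

Let $x$ be any function of the seed and the first $t$ answers. Under $P_t^{(j)}$, condition on these and on all $v_i$ with $i\ne j$. Then $v_j$ is uniform on the unit sphere of a subspace of dimension $d'=d-m+1\ge d/2$. The denominator of $c_j(x)$ is the norm of the projection of $x$ onto that subspace. So $c_j(x)$ is either zero or distributed as $|U_1|$, where $U$ is uniform on the unit sphere of $\mathbb R^{d'}$.

For $Z\sim\mathcal N(0,I_{d'})$, Jensen's inequality over $\|Z\|^2$ gives $\mathbb Ee^{d'U_1^2/4}\le\mathbb Ee^{Z_1^2/4}=\sqrt2$. Since $d\delta^2/16\ge m$,
$$\mathbb E_{P_t^{(j)}}e^{d\bar c_j^2/16}\le1+e^{-d\delta^2/16}\,\mathbb E_{P_t^{(j)}}e^{dc_j^2/8}\le1+2e^{-m}.$$
Applying (4) yields
$$\mathbb E_{P_t}\bar c_j(x)^2\le J_j(t).\tag{9}$$
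By our conventions, (9) also holds for $j=0$ and $j=m+1$.

**Step 3: overlap bounds new information.** On vectors of norm at least $G/4$, the map $\operatorname{clip}(\cdot,C)$ is $(4C/G)$-Lipschitz. For $C\ge G/4$, this holds because clipping is nonexpansive. For smaller $C$, the map equals $(4C/G)\operatorname{clip}(\cdot,G/4)$ on such vectors.

For any batch and query point $x$, the means of the answer under $h$ and $h^{(j)}$ therefore differ by at most $(4C\alpha/G)\|(\nabla h-\nabla h^{(j)})(x/R)\|$. Let $x$ be the query made after $t$ answers. Then
$$\begin{aligned}I_j(t+1)-I_j(t)&\overset{(a)}\le\frac{8\alpha^2}{s_\star^2T}\,\mathbb E_{P_t}\|(\nabla h-\nabla h^{(j)})(x/R)\|^2\\&\overset{(b)}\le\frac{192\alpha^2}{s_\star^2T}\big(J_{j-1}(t)+J_j(t)+J_{j+1}(t)\big),\end{aligned}$$
where $(a)$ uses the KL chain rule and Step 1, and $(b)$ uses Lemma 2 and (9). Since $16\cdot192\cdot10^{-5}\le1/32$,
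$$J_j(t+1)\le J_j(t)+\frac k{32T}\big(J_{j-1}(t)+J_j(t)+J_{j+1}(t)\big).$$

**Step 4: bounded speed.** Initially $J_j(0)\le2^{-j}$ for all $j$. By induction on $t$,
$$J_j(t)\le\Big(1+\frac k{8T}\Big)^t2^{-j}.$$
Since $k\ge4$, this gives $J_k(2T)\le e^{k/4}2^{-k}\le1/4$.

Apply (9) to $\hat x/R$. By Markov's inequality, $c_k(\hat x/R)^2\le1/2$ with probability at least $1/2$. On this event, Lemma 3(a) gives $F(\hat x)-F^\star\ge\Delta$. The probability bound holds on average over $V$, so it holds for some fixed $V$. For that $V$, part (i) gives $\mathcal V(\hat x)\ge cms_\star^2/2$. ∎

### A.4 Proof of Theorem 3

Both parts use $\mathcal V(\hat x)\ge\mathbb E\|\nabla F(\hat x)\|^2/d$ and $s_\star\sqrt d=GM/N$.

**(a)** We may assume that $K\ge M$ and that $\hat x$ has finite second moments, since otherwise the claim is trivial. Put $b=(K/M)^{2/3}$. Draw the coordinates of $\beta\in(-1,1)^d$ independently with density proportional to $(1-\beta_j^2)^{b/2-1}$. Then $\mathbb E\beta_j^2=1/(b+1)$.

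Given $\beta$, draw $\xi_1,\dots,\xi_K\in\{\pm1\}^d$ with independent entries and mean $\beta$. Let $f(x;\xi_i)=G\langle\xi_i,x\rangle/\sqrt d$, and make all other samples null. With $\bar\xi=\frac1K\sum_i\xi_i$,
$$\nabla F(\hat x)=\frac{KG}{N\sqrt d}(\bar\xi-\hat\beta),\qquad\text{where }\hat\beta:=-\frac{N\sqrt d}{KG}\mu\hat x.$$

Let $Y=\hat\beta-\beta$ and $y^2=\mathbb E\|Y\|^2/d$. Differentiating the likelihood gives
$$\mathbb E\Big[Y_j\sum_i(\xi_{ij}-\beta_j)\,\Big|\,\beta\Big]=(1-\beta_j^2)\big(1+\partial_j\mathbb E[Y_j\mid\beta]\big).$$
Integrating by parts against the prior and applying Cauchy–Schwarz,
$$\sum_i\mathbb E\langle Y,\xi_i-\beta\rangle=\frac{db}{b+1}+b\,\mathbb E\langle\beta,Y\rangle\ge d\Big(1-\frac1b-\sqrt b\,y\Big).\tag{10}$$

Now run the algorithm with sample $i$ replaced by a null sample. The KL divergence from the original joint law to this one is at most $\rho$. Under the new law, $\xi_i$ and $Y$ are independent given $\beta$. Hoeffding's lemma then gives, for every $t>0$,
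$$\mathbb E\exp\big(t\langle Y,\xi_i-\beta\rangle-t^2\|Y\|^2/2\big)\le1.$$
Applying (4) and optimizing over $t$, we get $\mathbb E\langle Y,\xi_i-\beta\rangle\le y\sqrt{2\rho d}=yd/M$ under the original law.

Combining this with (10) gives $Ky/M\ge(1-1/b)/(1+1/b)\ge1-2/b$. Since $\mathbb E\|\bar\xi-\beta\|^2\le d/K$,
$$\Big(\frac{\mathbb E\|\nabla F(\hat x)\|^2}{d}\Big)^{1/2}\ge s_\star\frac KM\Big(y-\frac1{\sqrt K}\Big)\ge s_\star\Big(1-\frac2b-\frac{\sqrt K}M\Big).$$
Some dataset attains at least this average.

**(b)** Let $K=\lfloor M\sqrt{\ln\omega}/2\rfloor$, so that $N\ge K\ge0.4M\sqrt{\ln\omega}\ge4M$. By a volume argument, the ball of radius $KG/(2N\mu)$ about the origin contains a $(2G/L)$-separated set $\mathcal A$ with
$$|\mathcal A|\ge\Big(\frac{KL}{4N\mu}\Big)^d\ge\omega^d.$$

For $a\in\mathcal A$, take $K$ copies of the Huber loss with gradient $\operatorname{clip}(L(x-a),G)$, and make all other samples null. If $\|x-a\|\ge G/L$, then
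$$\Big\langle\nabla F(x),\frac{x-a}{\|x-a\|}\Big\rangle\ge\frac{KG}N-\mu\|a\|\ge\frac{KG}{2N}.$$
Any point with gradient norm below $KG/(2N)$ therefore identifies $a$.

Draw $a$ uniformly from $\mathcal A$. Comparing with the all-null dataset, the mutual information between $a$ and $\hat x$ is at most $K^2\rho\le d\ln(\omega)/8$. By Fano's inequality, $a$ is identified with probability at most $1/2$. Hence, for some $a$,
$$\mathcal V(\hat x)\ge\frac1{2d}\Big(\frac{KG}{2N}\Big)^2\ge\frac{s_\star^2\ln\omega}{50}.\qquad∎$$
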